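# HOW SMALL CAN ε BE IN THE UNIFORM LAW OF LARGE NUMBERS FOR ε-SUBDIFFERENTIALS?

Claude

*Autonomous unpublished manuscript*

Shapiro and Wardi (1996) proved a uniform law of large numbers for the $\varepsilon$-subdifferentials of random convex functions, with $\varepsilon>0$ fixed. This paper determines how far that law extends for averages of $n$ independent, identically distributed convex functions on $\mathbb R^m$, $m\ge2$. It holds along a sequence $\varepsilon_n\to0$, for all such functions with finite expectation, if and only if $\log(1/\varepsilon_n)=o(n)$. For 1-Lipschitz functions, the error on the unit ball is asymptotically at most $\{[(m-1)\log(1/\varepsilon_n)+2\log\log n]/n\}^{1/2}$ with probability one. A single example attains this bound along every admissible sequence.

Lower bounds are then proved for arbitrary estimators. For 1-Lipschitz functions, the minimax error of the $\varepsilon$-subdifferential on the unit ball is $(1+o(1))(1-\varepsilon^{(m-1)/n})^{1/2}$ as $\varepsilon\to0$, uniformly in $m\ge2$ and $n$. The $\varepsilon$-steepest descent direction is harder to estimate: for $m\ge3$ and small $\varepsilon$, its minimax error is $(1-\varepsilon^{(m-1)/n})^{1/4}$ up to absolute constants.

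*Key words.* Approximate subdifferentials, uniform laws of large numbers, metric entropy, minimax lower bounds, steepest descent.

## 1. Introduction.

This paper studies the accuracy with which Monte Carlo simulation can recover the $\varepsilon$-subdifferential
$$\partial_\varepsilon f(\theta)=\{v: f(\theta')-f(\theta)\ge v^T(\theta'-\theta)-\varepsilon\ \text{ for all }\theta'\in\mathbb R^m\}$$
of a convex expected-value function, simultaneously at all points of a compact set.

The motivation comes from Algorithm 4.1 of Shapiro and Wardi (1996). Given a simulated approximation $f_n$ of $f$, that algorithm moves against $\operatorname{Nr}(\partial_\varepsilon f_n(\theta))$, where $\operatorname{Nr}(A)$ is the point of $A$ nearest to the origin. Its analysis rests on their Proposition 3.4: if finite convex functions $f_n$ converge pointwise with probability one (w.p.1) to a finite $f$, then for fixed $\varepsilon>0$ the Hausdorff distance $\rho[\partial_\varepsilon f_n(\theta),\partial_\varepsilon f(\theta)]$ tends to zero w.p.1, uniformly on compact sets. The algorithm, however, drives $\varepsilon$ to zero. One would like to know how small a value of $\varepsilon$ a given sample can support.

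Shapiro and Xu (2007) proved a related law, in which the subdifferential is enlarged over a ball of fixed radius. Tian and Royset (2025) showed that the enlargement cannot be removed. For convex functions of two variables, they showed that the uniform law can fail at $\varepsilon=0$, and also when $\varepsilon_n\to0$ sufficiently fast. For univariate convex functions with an integrable Lipschitz constant, they proved it at $\varepsilon=0$. Ruan (2024) and Tian and Royset (2026) obtained laws at $\varepsilon=0$ under structural assumptions, and Davis and Drusvyatskiy (2022) gave rates for the weaker, graphical mode of convergence. We locate the boundary between the positive and negative results and compute the worst-case error.

Let $\zeta_1,\zeta_2,\dots$ be independent and identically distributed (iid), let $g(\cdot,\xi)$ be convex on $\mathbb R^m$, $m\ge2$, and let $B$ be the closed Euclidean unit ball. Put
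$$f(\theta)=\mathbb E\,g(\theta,\zeta_1),\qquad f_n(\theta)=\frac1n\sum_{i=1}^n g(\theta,\zeta_i),\qquad D_n(\varepsilon)=\sup_{\theta\in B}\rho[\partial_\varepsilon f_n(\theta),\partial_\varepsilon f(\theta)].$$
Our results involve two quantities,
$$b_n(\varepsilon)=\sqrt{\frac{(m-1)\log(1/\varepsilon)+2\log\log n}{n}},\qquad r(m,n,\varepsilon)=\sqrt{1-\varepsilon^{(m-1)/n}}.\tag{1.1}$$

First, given $\varepsilon_n\to0$, we have $D_n(\varepsilon_n)\to0$ w.p.1 for every $g$ with finite expectation exactly when $\log(1/\varepsilon_n)=o(n)$. For such sequences and 1-Lipschitz $g$, we have $\limsup D_n(\varepsilon_n)/b_n(\varepsilon_n)\le1$ w.p.1, with equality in an explicit example.

Second, over all 1-Lipschitz $g$, the best possible estimator of $\partial_\varepsilon f$ on $B$ has worst-case expected error $(1+o(1))r$ as $\varepsilon\to0$, uniformly in $m$ and $n$. For $m\ge3$ and small $\varepsilon$, the corresponding error for $\operatorname{Nr}(\partial_\varepsilon f)$ lies between $\sqrt r/20$ and $3\sqrt r/2$. Thus a small error $\delta$ costs on the order of $\delta^{-2}m\log(1/\varepsilon)$ samples for the set, but $\delta^{-4}m\log(1/\varepsilon)$ samples for the direction that the algorithm extracts from it.

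A routine covering of $B$ by about $\varepsilon^{-m}$ balls gives the order of the upper bounds, but not their constants. The key to the exact results is that convexity reduces the number of relevant points to about $\varepsilon^{-(m-1)/2}$.

Section 2 proves this covering estimate, and §3 derives the upper bounds from it. The example and the lower bounds are in §4. Some remaining questions are listed in §5.

## 2. Entropy of difference quotients.

In this section we reduce the problem to a family of difference quotients and estimate the size of that family. Throughout, $m\ge2$ and $\ell=\log(1/\varepsilon)$. The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants that depend only on $\eta$.

DEFINITION 2.1. Let $(\Xi,\mathcal S,Q)$ be a probability space. A function $g:\mathbb R^m\times\Xi\to\mathbb R$ is a *convex integrand* if every $g(\cdot,\xi)$ is convex and every $g(\theta,\cdot)$ is $Q$-integrable. It is *normalized* if every $g(\cdot,\xi)$ is also 1-Lipschitz.

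For a finite convex function $\phi$ and $\varepsilon>0$, the support function of $\partial_\varepsilon\phi(\theta)$ is
$$\phi'_\varepsilon(\theta,d)=\inf_{t>0}\frac{\phi(\theta+td)-\phi(\theta)+\varepsilon}{t}.\tag{2.1}$$
The Hausdorff distance between compact convex sets is the largest absolute difference of their support functions on the unit sphere (Hiriart-Urruty and Lemaréchal, 1993). Like Shapiro and Wardi, we start from these two facts.

LEMMA 2.1. *If $\phi$ and $\psi$ are convex and 1-Lipschitz on $\mathbb R^m$, then*
$$\rho[\partial_\varepsilon\phi(\theta),\partial_\varepsilon\psi(\theta)]\le\sup_{\|d\|=1,\ t\ge\varepsilon/2}\frac{|(\phi-\psi)(\theta+td)-(\phi-\psi)(\theta)|}{t}.$$

PROOF. For $\|d\|=1$, the ratio in (2.1) is at least 1 when $t\le\varepsilon/2$, and its limit as $t\to\infty$ is at most 1. So for both functions the infimum can be restricted to $t\ge\varepsilon/2$. $\square$

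Given a convex integrand, a unit vector $d$ and $t>0$, define
$$q_{\theta,d,t}(\xi)=\frac{g(\theta+td,\xi)-g(\theta,\xi)}{t}.$$
By convexity, this quotient does not decrease when $t$ increases or when $\theta$ moves in the direction $d$. If $g$ is normalized, then $|q_{\theta,d,t}|\le1$ and
$$|q_{\theta,d,t}-q_{\theta',d',t'}|\le\frac{2\|\theta-\theta'\|}{\min\{t,t'\}}+\|d-d'\|+2\left|\log\frac t{t'}\right|.\tag{2.2}$$
We write $Q\varphi=\int\varphi\,dQ$, and $\|\cdot\|_2$ for the norm of $L_2(Q)$. In mean square, the dependence on $\theta$ is much weaker than (2.2) suggests.

LEMMA 2.2. *Let $g$ be normalized and twice continuously differentiable in $\theta$. Fix $d$ and $t$, and put $F(\theta)=\int_0^1f(\theta+std)\,ds$. Then*
$$\|q_{\theta',d,t}-q_{\theta,d,t}\|_2^2\le\frac2t\,(\nabla F(\theta')-\nabla F(\theta))^T(\theta'-\theta).$$

PROOF. Fix $\xi$, put $u=\theta'-\theta$, and let $H$ be the Hessian of $g(\cdot,\xi)$ at $\theta+au+std$. With integrals over $(a,s)\in[0,1]^2$,
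$$t(q_{\theta',d,t}-q_{\theta,d,t})=\iint u^TH(td).$$
Since $H$ is positive semidefinite, the Cauchy–Schwarz inequality bounds the square of this expression by
$$\left(\iint u^THu\right)\left(\iint(td)^TH(td)\right).$$
The second factor equals $\int_0^1(\nabla g(\theta+au+td,\xi)-\nabla g(\theta+au,\xi))^T(td)\,da$, which is at most $2t$. The first equals $\int_0^1(\nabla g(\theta'+std,\xi)-\nabla g(\theta+std,\xi))^Tu\,ds$, whose expectation is $(\nabla F(\theta')-\nabla F(\theta))^Tu$. $\square$

Consider the family
$$\mathcal G_\varepsilon=\{q_{\theta,d,t}:\ \theta\in B,\ \|d\|=1,\ \varepsilon/2\le t\le1\}.$$

THEOREM 2.1. *Let $g$ be normalized and let $\varepsilon,\gamma\in(0,1]$. Then $\mathcal G_\varepsilon$ has a $\gamma$-net in $L_2(Q)$ consisting of at most*
$$(C/\gamma)^{3m}\,\varepsilon^{-(m-1)/2}$$
*functions with values in $[-1,1]$.*

PROOF. Convolving $g$ in $\theta$ with a smooth density of small support gives a normalized integrand and changes $\mathcal G_\varepsilon$ arbitrarily little in the sup-norm. We may therefore assume that $g$ is smooth in $\theta$.

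First fix $d$ and $t\le1$. Write $q_\theta=q_{\theta,d,t}$ and $J(\theta)=\theta+\nabla F(\theta)$. Since $u^Tv\le\|u+v\|^2/4$, Lemma 2.2 gives
$$\|q_{\theta'}-q_\theta\|_2^2\le\frac{\|J(\theta')-J(\theta)\|^2}{2t}.\tag{2.3}$$

We use monotonicity to remove one dimension. We have $d^TJ(\theta)=d^T\theta+Qq_\theta$, and both terms are continuous and nondecreasing as $\theta$ moves in the direction $d$. Given $\theta\in B$, move it in that direction to the first point $\theta^*$ at which $d^TJ$ is an integer multiple of $\gamma^2$. Then $0\le q_{\theta^*}-q_\theta\le2$ and $Q(q_{\theta^*}-q_\theta)\le\gamma^2$. Hence
$$\|q_{\theta^*}-q_\theta\|_2\le\sqrt2\,\gamma.\tag{2.4}$$

The number $d^TJ(\theta^*)$ takes at most $6/\gamma^2$ values. The component of $J(\theta^*)$ orthogonal to $d$ lies in an $(m-1)$-dimensional ball of radius 2. That ball can be partitioned into at most $(9/(\gamma\sqrt t))^{m-1}$ cells of diameter at most $\gamma\sqrt t$. Choose one $\theta^*$ for each value and cell that occur together. By (2.3) and (2.4), the chosen quotients form a $3\gamma$-net of $\{q_\theta:\theta\in B\}$, of cardinality at most
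$$6\gamma^{-2}(9/\gamma)^{m-1}t^{-(m-1)/2}.$$

Now let $d$ run through a $\gamma$-net of the unit sphere with at most $(3/\gamma)^m$ points. Let $t$ run through the numbers $t_j=e^{-j\gamma}$, $j\ge0$, that are at least $\varepsilon/2$. By (2.2), the union of the resulting nets is a $6\gamma$-net of $\mathcal G_\varepsilon$. Since $m\ge2$,
$$\sum_jt_j^{-(m-1)/2}\le(4/\gamma)(2/\varepsilon)^{(m-1)/2}.$$
Multiply these bounds, use $2m+2\le3m$, and rescale $\gamma$. $\square$

REMARK. The map $J$ is the parametrization of Minty (1962). Covering a point and its normal together at the square-root scale is the idea behind Dudley's (1974) approximation of convex bodies by polytopes. Lemma 2.2 allows this to be done once, on the expected-value function, and still control the random quotients.

## 3. Uniform laws with vanishing ε.

In this section $\zeta_1,\zeta_2,\dots$ are iid with distribution $Q$. We write $Q_n\varphi=n^{-1}\sum_{i\le n}\varphi(\zeta_i)$ and $S_n(\varphi)=n(Q_n\varphi-Q\varphi)$. Put
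$$Z_n(\varepsilon)=\sup\{|S_n(q_{\theta,d,t})|:\ \theta\in B,\ \|d\|=1,\ t\ge\varepsilon/2\},$$
and let $V_n$ be the same supremum over $t\ge1$. For a normalized integrand, Lemma 2.1 gives $D_n(\varepsilon)\le Z_n(\varepsilon)/n$. By (2.2), the suprema below can be taken over countable subfamilies, so they are measurable.

We recall two standard inequalities. Let $\mathcal H$ be a family of functions bounded in absolute value by $K$, and let $X=\sup_{h\in\mathcal H}|S_n(h)|$. Let $N_{[\,]}(\delta)$ be the least number of brackets $\{h:h_1\le h\le h_2\}$ with $\|h_2-h_1\|_2\le\delta$ that cover $\mathcal H$. Then
$$\mathbb EX\le C\sqrt n\int_0^K\sqrt{1+\log N_{[\,]}(\delta)}\,d\delta,\qquad \log\mathbb Ee^{\lambda X}\le\lambda\,\mathbb EX+\tfrac12nK^2\lambda^2.\tag{3.1}$$
The first is Theorem 2.14.2 of van der Vaart and Wellner (1996). The second is the exponential form of the bounded differences inequality (McDiarmid, 1989).

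LEMMA 3.1. *Let $g$ be normalized, $0<\eta\le1/2$ and $0<\varepsilon\le\eta/2$. There are a finite set $\mathcal N$ of $[-1,1]$-valued functions and a map $\pi:\mathcal G_\varepsilon\to\mathcal N$ such that:*

(a) $\log|\mathcal N|\le\frac12(m-1)\ell+C_\eta m$, *and* $\|q-\pi q\|_2\le\eta$ *for all* $q\in\mathcal G_\varepsilon$.

(b) *The variable* $W_n=\sup_{q\in\mathcal G_\varepsilon}|S_n(q-\pi q)|$ *satisfies* $\log\mathbb Ee^{\lambda W_n}\le Cm\ell+\eta n\lambda^2$ *for* $0\le\lambda\le1/\eta$.

(c) $\mathbb EV_n\le C\sqrt{mn}$.

PROOF. By (2.2), for $\delta\le\varepsilon$ the family $\mathcal G_\varepsilon$ contains a sup-norm $\delta$-net with at most $\delta^{-Cm}$ elements. Take such a net for $\delta=\varepsilon$, and assign to each $q$ a nearest element $q'$ of it. Choose $\gamma\le\eta/2$, depending only on $\eta$, with $\gamma^2e^{4/\eta}\le\eta/2$. Let $\mathcal N$ be the $\gamma$-net of Theorem 2.1, and let $\pi q$ be a fixed element of $\mathcal N$ nearest to $q'$. This gives (a).

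We have $W_n\le W'+W''$, where $W'=\max|S_n(q'-\pi q)|$ and $W''=\sup|S_n(q-q')|$. The maximum $W'$ involves at most $e^{Cm\ell}$ functions $h$, with $|h|\le2$ and $Qh^2\le\gamma^2$. The inequality $e^x-1-x\le x^2e^{|x|}/2$ therefore gives
$$\log\mathbb Ee^{\lambda W'}\le Cm\ell+\tfrac12n\gamma^2\lambda^2e^{2\lambda}.$$
The functions $q-q'$ are bounded by $\varepsilon$, and $\log N_{[\,]}(\delta)\le Cm\log(1/\delta)$ for them when $\delta\le\varepsilon$. By (3.1),
$$\log\mathbb Ee^{\lambda W''}\le C\lambda\varepsilon\sqrt{nm\ell}+\tfrac12n\varepsilon^2\lambda^2\le Cm\ell+n\varepsilon^2\lambda^2.$$
The Cauchy–Schwarz inequality now yields $\log\mathbb Ee^{\lambda W_n}\le Cm\ell+n\lambda^2(\gamma^2e^{4\lambda}+2\varepsilon^2)$, which proves (b).

For (c), replace $\theta$ and $d$ by points of $\delta$-nets. When $t\ge1$, this changes the quotient by at most $3\delta$. For fixed $\theta$ and $d$, the quotient is nondecreasing in $t$ and extends continuously to $t=\infty$. Divide $[1,\infty]$ into at most $2/\delta^2+1$ intervals on each of which its mean increases by at most $\delta^2$. This gives brackets of size at most $8\delta$. Hence $\log N_{[\,]}(\delta)\le Cm\log(2/\delta)$ for $\delta\le1$, and (3.1) applies. $\square$

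PROPOSITION 3.1. *For every $\eta>0$ there is $\varepsilon_0>0$, depending only on $\eta$, such that for every normalized integrand, $0<\varepsilon\le\varepsilon_0$, $n\ge1$ and $s\ge0$,*
$$P\left\{\max_{k\le n}Z_k(\varepsilon)>(1+\eta)\sqrt{n[(m-1)\ell+2s]}\right\}\le e^{-s}.$$

PROOF. We first show that, for small $\varepsilon$,
$$\log\mathbb Ee^{\lambda Z_n}\le\tfrac12(1+\eta)[(m-1)\ell+n\lambda^2],\qquad\lambda\ge0.\tag{3.2}$$
Since $Z_n\le2n$, we may assume $\lambda\le4$. Fix $a\in(0,1/4]$ and apply Lemma 3.1 with $a^2$ in place of $\eta$. With $M_n=\max_{\varphi\in\mathcal N}|S_n(\varphi)|$, we have $Z_n\le\max\{M_n+W_n,V_n\}$.

Hoeffding's lemma gives $\log\mathbb Ee^{\lambda M_n}\le\log(2|\mathcal N|)+n\lambda^2/2$ for all $\lambda\ge0$. Since $\lambda/a\le a^{-2}$, Hölder's inequality with exponents $1/(1-a)$ and $1/a$ gives
$$\log\mathbb Ee^{\lambda(M_n+W_n)}\le\tfrac12(m-1)\ell+C_am+Cam\ell+(\tfrac12+2a)n\lambda^2.$$
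By (3.1) and Lemma 3.1(c), $\log\mathbb Ee^{\lambda V_n}\le Cm/a+(\frac12+a)n\lambda^2$. As $m\le2(m-1)$, we obtain (3.2) by taking first $a$ small and then $\ell$ large.

The sequence $Z_k$ is a supremum of absolute values of martingales, so it is a submartingale. Apply Doob's inequality to $e^{\lambda Z_k}$ with $\lambda=\sqrt{[(m-1)\ell+2s]/n}$. $\square$

The next bound is uniform in $\varepsilon$. It therefore also covers a precision chosen from the data.

THEOREM 3.1. *For every normalized integrand, w.p.1,*
$$\limsup_{n\to\infty}\ \sup_{0<\varepsilon\le1}\frac{D_n(\varepsilon)}{b_n(\varepsilon)}\le\limsup_{n\to\infty}\ \sup_{0<\varepsilon\le1}\frac{Z_n(\varepsilon)}{n\,b_n(\varepsilon)}\le1.$$

PROOF. Fix $\eta>0$ and an integer $j_0\ge1$ with $e^{-j_0}\le\varepsilon_0$. Apply Proposition 3.1 with
$$n=n_k=\lceil(1+\eta)^k\rceil,\qquad\varepsilon=e^{-j},\qquad s=(1+\eta)\log k+2\log j.$$
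The probabilities are summable over $k\ge1$ and $j\ge j_0$. So w.p.1 none of the exceptional events occurs once $k$ is large.

Given $n_{k-1}<n\le n_k$ and $\varepsilon\le1$, take $j=\max\{j_0,\lceil\ell\rceil\}$. Then $Z_n(\varepsilon)\le Z_n(e^{-j})$. For large $n$, uniformly in $\varepsilon$, we have $n_k\le(1+2\eta)n$ and $(m-1)j+2s\le(1+2\eta)nb_n(\varepsilon)^2$. The upper limit is therefore at most $(1+\eta)(1+2\eta)$. Let $\eta\to0$ along a sequence. $\square$

For convergence alone, no Lipschitz assumption is needed.

PROPOSITION 3.2. *Suppose that:*

(i) *$g$ is a convex integrand.*

(ii) *The numbers $\varepsilon_n>0$ tend to zero and $\log(1/\varepsilon_n)=o(n)$.*

*Then $\rho[\partial_{\varepsilon_n}f_n(\theta),\partial_{\varepsilon_n}f(\theta)]\to0$ w.p.1, uniformly on compact sets.*

PROOF. By rescaling, it suffices to consider $\theta\in B$. Let $L(\xi)$ be the Lipschitz constant of $g(\cdot,\xi)$ on $2B$. By convexity, it is at most a constant times the largest value of $|g(\cdot,\xi)|$ at the origin and the vertices of $[-3,3]^m$. So $L$ is integrable.

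For an integer $K\ge1$, the function
$$K^{-1}\mathbf 1\{L(\xi)\le K\}\min_{\theta'\in2B}\{g(\theta',\xi)+K\|\theta-\theta'\|\}$$
is a normalized integrand. It equals $g/K$ on $2B$ when $L(\xi)\le K$. Put
$$\Delta_n=\sup\{|(Q_n-Q)q_{\theta,d,t}|:\ \theta\in B,\ \|d\|=1,\ \varepsilon_n^2\le t\le1\},$$
where the quotients are those of $g$. Since $b_n(\varepsilon_n^2)\to0$, Theorem 3.1 for the truncated integrand and the strong law give $\limsup\Delta_n\le2Q(L\mathbf 1\{L>K\})$ w.p.1. Letting $K\to\infty$ shows that $\Delta_n\to0$ w.p.1.

W.p.1, the functions $f$ and $f_n$ have a common Lipschitz constant $\bar L$ on $2B$. Consider the ratio in (2.1) for any of them, with $\varepsilon=\varepsilon_n$. For $t<\varepsilon_n^2$ it is at least $1/\varepsilon_n-\bar L$, which for large $n$ exceeds its value at $t=1$. For $t>1$ it is at least its value at $t=1$ minus $\varepsilon_n$. Hence $D_n(\varepsilon_n)\le\Delta_n+\varepsilon_n$ for large $n$. $\square$

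Inequality (3.2) gives $\mathbb ED_n(\varepsilon)\le(1+\eta)\sqrt{(m-1)\ell/n}$. When $(m-1)\ell$ is comparable to $n$, a better bound is obtained by shrinking the sample average. With $r=r(m,n,\varepsilon)$, put
$$\kappa=\frac{(1-r^2)\operatorname{artanh}r}{r}\in[1-r^2,1].$$
Tuning an affine estimator by an exponential moment bound is an idea found in Juditsky and Nemirovski (2009).

PROPOSITION 3.3. *As $\varepsilon\to0$, uniformly over $m\ge2$, $n\ge1$ and normalized integrands,*
$$\mathbb E\sup_{\theta\in B}\rho[\partial_\varepsilon(\kappa f_n)(\theta),\partial_\varepsilon f(\theta)]\le(1+o(1))\,r.$$

PROOF. By Lemma 2.1, the error is at most $Y=\sup|\kappa Q_nq-Qq|$, where $q$ runs over the quotients defining $Z_n(\varepsilon)$. Put $\nu=(m-1)\ell/n$, so that $r^2=1-e^{-\nu}$. We have $Y\le1+\kappa$, and $(1+\kappa)/r\to1$ as $\nu\to\infty$. It therefore suffices to treat $\nu\le\nu_1$ for an arbitrary fixed $\nu_1\ge2$. In this range $\sqrt\nu/r$ is bounded.

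Apply Lemma 3.1 with $\eta\le1/\nu_1$, and put
$$X=\max\Big\{r,\ \max_{\varphi\in\mathcal N}|\kappa Q_n\varphi-Q\varphi|\Big\}.$$
We have $\kappa Q_n-Q=\kappa(Q_n-Q)-(1-\kappa)Q$ and $1-\kappa\le r$. Applying this identity to $q-\pi q$ when $t\le1$, and to $q$ when $t\ge1$, gives
$$Y\le X+\eta r+(W_n+V_n)/n.\tag{3.3}$$

Let $\lambda=\operatorname{artanh}r$ and $a=r/(1-r^2)$, so that $a\kappa=\lambda$. If $|\varphi|\le1$, convexity of the exponential gives
$$Qe^{\lambda\varphi}\le\cosh\lambda+(Q\varphi)\sinh\lambda=\sqrt{1-r^2}\,[1+a(Q\varphi+r)]\le\sqrt{1-r^2}\,e^{a(Q\varphi+r)}.$$
Use this for $\pm\varphi$, $\varphi\in\mathcal N$. Since $(1-r^2)^{n/2}=\varepsilon^{(m-1)/2}$,
$$\mathbb Ee^{na(X-r)}\le1+2|\mathcal N|\,\varepsilon^{(m-1)/2}\le e^{C_\eta m}.$$
Also $nar=n(e^\nu-1)\ge(m-1)\ell$. Jensen's inequality thus gives $\mathbb EX\le r(1+C_\eta/\ell)$.

Lemma 3.1(b), at the parameter value $\sqrt{\nu/\eta}\le1/\eta$, gives $\mathbb EW_n/n\le C\sqrt{\eta\nu}$. Part (c) gives $\mathbb EV_n/n\le C\sqrt{\nu/\ell}$. Substitute these bounds in (3.3), and take first $\eta$ small and then $\ell$ large. $\square$

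## 4. Examples and lower bounds.

In this section we show that the bounds of §3 are sharp. The example switches affine pieces on and off by independent random signs. Maxima over random families of affine functions were used by Feldman (2016). Independent random bits underlie the counterexamples of Tian and Royset (2025), and Areces, Duchi and Sommers (2026, §1.3) use a supremum of randomly switched hinge functions, which is closest to ours. Here the pieces are arranged so that both their number at each scale and the size of their gradient jumps are asymptotically as large as possible.

EXAMPLE 4.1. Write $\theta=(x,y)\in\mathbb R^{m-1}\times\mathbb R$, and let $e_1,\dots,e_m$ be the coordinate vectors. For $k\ge10$, let $U_k$ be a maximal $2^{-k}$-separated subset of the ball in $\mathbb R^{m-1}$ with center $(1/k,0,\dots,0)$ and radius $1/(8k^2)$. Comparing volumes gives
$$|U_k|\ge(2^k/(8k^2))^{m-1}.$$
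The $k$th ball is at distance at least $1/(4k^2)\ge2^{-k}$ from all the others. So each $u\in U_k$ is at distance at least $2^{-k}$ from the rest of $U=\bigcup_kU_k$.

For $u\in U$ and $z\in\Xi=\{-1,1\}^U$, define
$$H_u(\theta)=y+u^Tx-\tfrac12\|u\|^2,\qquad c_u=\frac1{1+\|u\|^2}\ge\frac9{10},$$
$$g(\theta,z)=-y+\sup_{u\in U}\,(1+z_u)\,c_u\,[H_u(\theta)]_+.$$
This is the supremum of $-y$ and of the affine functions $-y+2c_uH_u$ with $z_u=1$. Their gradients, $-e_m$ and $(2c_uu,2c_u-1)$, all have norm one. Also $g(0,z)=0$. Thus $g$ is a normalized integrand under every distribution on $\Xi$.

Put $\tau_k=4^{-k}/2$ and $\theta_u(\tau)=(u,\tau-\frac12\|u\|^2)$. Then $H_v(\theta_u(\tau))=\tau-\frac12\|u-v\|^2$. For $u\in U_k$ and any real $\tau\le\tau_k$, this is nonpositive unless $v=u$. Therefore
$$g(\theta_u(\tau),z)=\tfrac12\|u\|^2-\tau+(1+z_u)c_u[\tau]_+.\tag{4.1}$$

For small $\varepsilon$, let $k=k(\varepsilon)$ be the largest integer with $\tau_k\ge\varepsilon\ell$, and write $U(\varepsilon)=U_k$. Then $2^k\ge(8\varepsilon\ell)^{-1/2}$ and $k\le C\ell$. Hence, as $\varepsilon\to0$ and uniformly in $m$,
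$$\log|U(\varepsilon)|\ge(1-o(1))\tfrac12(m-1)\ell,\qquad\min_{u\in U(\varepsilon)}c_u\to1.\tag{4.2}$$

Let $u\in U(\varepsilon)$ and $\theta_u=\theta_u(\tau_k)\in B$. Let $\phi$ be the mean of $g(\cdot,z)$ under any distribution in which $z_u$ has mean $\mu$. By (4.1),
$$\phi(\theta_u-te_m)-\phi(\theta_u)=t-(1+\mu)c_u\min\{t,\tau_k\},\qquad t>0.$$
If $1+\mu\ge2/\ell$, then $(1+\mu)c_u\tau_k\ge\varepsilon$, so the infimum in (2.1) is attained at $t=\tau_k$. In that case
$$\phi'_\varepsilon(\theta_u,-e_m)=1+\varepsilon/\tau_k-c_u(1+\mu).\tag{4.3}$$

THEOREM 4.1. *Consider Example 4.1, with the distribution $Q$ under which the $z_u$ are independent fair signs. Let $\varepsilon_n>0$ tend to zero.*

(a) *If the sample is iid and $\log(1/\varepsilon_n)=o(n)$, then $\limsup D_n(\varepsilon_n)/b_n(\varepsilon_n)=1$ w.p.1.*

(b) *If the sample is iid and $\limsup n^{-1}\log(1/\varepsilon_n)>0$, then $\limsup D_n(\varepsilon_n)>0$ w.p.1.*

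(c) *However slowly $\varepsilon_n$ tends to zero, there is a stationary ergodic sample with marginal distribution $Q$ for which $\limsup D_n(\varepsilon_n)\ge1$ w.p.1.*

PROOF. Apply (4.3) to $f$ and to $f_n$. For small $\varepsilon$, this gives
$$D_n(\varepsilon)\ge\max_{u\in U(\varepsilon)}c_u\,[Q_nz_u]_+.\tag{4.4}$$
We use two classical facts about a sum $T_N$ of $N$ independent fair signs (Dembo and Zeitouni, 1998, Theorems 3.7.1 and 2.2.3). If $a\to0^+$ and $Na^2\to\infty$, then $\log P\{T_N\ge Na\}\sim-Na^2/2$. For fixed $a\in(0,1)$, $N^{-1}\log P\{T_N\ge Na\}$ converges to a limit that tends to zero with $a$.

(a) The upper bound is Theorem 3.1. For the lower bound, fix $\eta\in(0,1)$ and an integer $A\ge2/\eta^2$. Put $n_j=A^j$, $N_j=n_j-n_{j-1}$ and $\beta_j=b_{n_j}(\varepsilon_{n_j})$. Let $T_{u,j}$ be the sum of the coordinate $z_u$ over the observations $n_{j-1}<i\le n_j$. For large $j$,
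$$p_j:=P\{T_{u,j}\ge(1-\eta)N_j\beta_j\}\ge\exp\{-(1-\eta)n_j\beta_j^2/2\}.$$
By (4.2), $|U(\varepsilon_{n_j})|\,p_j\ge(\log n_j)^{-(1-\eta)}\ge1/j$ for large $j$.

Let $u_j$ maximize $T_{u,j}$ over $U(\varepsilon_{n_j})$, with ties broken in a fixed order. The events $\{T_{u_j,j}\ge(1-\eta)N_j\beta_j\}$ are independent, and eventually have probabilities at least $1-e^{-1/j}$. So infinitely many of them occur w.p.1.

The index $u_j$ is independent of the first $n_{j-1}$ observations. By Hoeffding's inequality, the probability that their $u_j$-coordinates sum to less than $-\eta n_j\beta_j$ is at most
$$\exp(-\eta^2An_j\beta_j^2/2)\le(\log n_j)^{-2},$$
which is summable. By (4.2) and (4.4), the upper limit in (a) is at least $(1-\eta)(1-1/A)-\eta$. Let $\eta\to0$.

(b) By (4.2), there is $c>0$ such that $|U(\varepsilon_n)|\ge e^{2cn}$ along a subsequence. Choose $a>0$ with $P\{T_n\ge na\}\ge e^{-cn}$ for large $n$. Along the subsequence, the probability that $Q_nz_u<a$ for every $u\in U(\varepsilon_n)$ is at most $\exp(-e^{cn})$. Apply the Borel–Cantelli lemma and (4.4).

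(c) Choose $n_j\to\infty$ so that the levels $k(\varepsilon_{n_j})$ are distinct, and choose $u_j\in U(\varepsilon_{n_j})$. Let the coordinates of the sample evolve as independent stationary two-state Markov chains. At each step, coordinate $u_j$ changes sign with probability $1/(2n_j)$, and each remaining coordinate does so with probability $1/2$. Every chain is mixing, so their product is mixing and hence ergodic. The events that coordinate $u_j$ equals 1 throughout the first $n_j$ observations are independent and have probability at least $1/4$. Infinitely many occur w.p.1, and (4.4) applies. $\square$

Part (b) and Proposition 3.2 give the threshold stated in §1. Part (c) shows that fixed $\varepsilon$ is the most one can have if only stationarity and ergodicity are assumed.

We turn to arbitrary estimators. An estimator may use the $n$ iid functions $g(\cdot,\zeta_i)$ in full, and it may be randomized. Define
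$$R(m,n,\varepsilon)=\inf_{\hat A}\ \sup_{g,Q}\ \mathbb E\sup_{\theta\in B}\rho[\hat A(\theta),\partial_\varepsilon f(\theta)],$$
$$R_{\rm dir}(m,n,\varepsilon)=\inf_{\hat h}\ \sup_{g,Q}\ \mathbb E\sup_{\theta\in B}\|\hat h(\theta)-\operatorname{Nr}(\partial_\varepsilon f(\theta))\|.$$
Here $g$ ranges over normalized integrands, and $\hat A$ and $\hat h$ range over measurable set-valued and vector-valued estimators. As in Korostelev (1993), we reduce a sup-norm problem to many independent tests.

LEMMA 4.1. *Fix $\eta\in(0,1)$ and put $\mu=(1-\eta)r(m,n,\varepsilon)$. Let $\sigma_u$, $u\in U(\varepsilon)$, be independent fair signs. Given $\sigma$, draw $n$ iid points of $\Xi$ with independent coordinates, where $z_u$ has mean $\mu\sigma_u$ for $u\in U(\varepsilon)$ and mean zero otherwise. Then the largest probability of recovering all of $\sigma$ from the sample tends to zero as $\varepsilon\to0$, uniformly in $m\ge2$ and $n\ge1$.*

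PROOF. The problems for different $u$ are independent. The largest probability is therefore $(1-p)^{|U(\varepsilon)|}$, where $p$ is the Bayes error for one sign.

Put $\lambda=\operatorname{artanh}\mu$. Under $\sigma_u=\pm1$, a string of $n$ signs with sum $T$ has probability $2^{-n}(1-\mu^2)^{n/2}e^{\pm\lambda T}$. Hence, with $T_n$ a sum of $n$ fair signs, Jensen's inequality gives
$$p=\tfrac12(1-\mu^2)^{n/2}\,\mathbb Ee^{-\lambda|T_n|}\ge\tfrac12(1-\mu^2)^{n/2}e^{-\lambda\sqrt n}.$$
By convexity of $s\mapsto-\log(1-s)$, we have $-n\log(1-\mu^2)\le(1-\eta)^2(m-1)\ell$. Also $\lambda\le\mu/(1-\mu^2)\le r/\eta$ and $nr^2\le(m-1)\ell$. So
$$\log(2p)\ge-\tfrac12(1-\eta)^2(m-1)\ell-\eta^{-1}\sqrt{(m-1)\ell}.$$
By (4.2), $p\,|U(\varepsilon)|\to\infty$ uniformly in $m$ and $n$. $\square$

THEOREM 4.2. *As $\varepsilon\to0$, uniformly in $m\ge2$ and $n\ge1$,*
$$R(m,n,\varepsilon)=(1+o(1))\sqrt{1-\varepsilon^{(m-1)/n}}.$$

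PROOF. The upper bound is Proposition 3.3. For the lower bound, use Example 4.1 with the distributions of Lemma 4.1. For small $\varepsilon$ we have $1-\mu\ge\eta\ge2/\ell$. By (4.3), $f'_\varepsilon(\theta_u,-e_m)$ is then a known number minus $c_u\mu\sigma_u$.

An estimate whose error is less than $\mu\min_{u\in U(\varepsilon)}c_u$ thus reveals every $\sigma_u$. By Lemma 4.1 and (4.2), the expected error, averaged over $\sigma$, is at least $(1-o(1))(1-\eta)r$. Since $\eta$ is arbitrary, the theorem follows. $\square$

Finally we consider the steepest descent direction. It is well known that $\operatorname{Nr}$ is Hölder continuous of order $1/2$ in the Hausdorff metric on bounded sets. The next result shows that no estimator avoids this square root.

THEOREM 4.3. *There is an absolute constant $\varepsilon_0>0$ such that, for all $m\ge3$, $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
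$$\tfrac1{20}\big(1-\varepsilon^{(m-1)/n}\big)^{1/4}\le R_{\rm dir}(m,n,\varepsilon)\le\tfrac32\big(1-\varepsilon^{(m-1)/n}\big)^{1/4}.$$

PROOF. Let $A,A'\subset B$ be compact convex sets, with $h=\operatorname{Nr}(A)$ and $h'=\operatorname{Nr}(A')$. Some point of $A$ is within $\rho[A,A']$ of $h'$, so $h^T(h'-h)\ge-\rho[A,A']$. Adding the symmetric inequality gives $\|h-h'\|^2\le2\rho[A,A']$. The $\varepsilon$-subdifferentials of 1-Lipschitz functions lie in $B$, so Proposition 3.3 and Jensen's inequality give the upper bound.

For the lower bound, take Example 4.1 and Lemma 4.1 in dimension $m-1$, so that $\mu=(1-\eta)r(m-1,n,\varepsilon)$. Add a first coordinate $w$ and define
$$G((w,x,y),z)=|w|+2y+g((x,y),z).$$
The integrand $G/4$ is normalized. Let $f$ be its mean and put $\Phi=4f$, so that $\partial_\varepsilon f=\frac14\partial_{4\varepsilon}\Phi$. Note that $\Phi\ge|w|+y$. Also $\Phi-y$ is nondecreasing in $y$, so every element of every $\partial_{4\varepsilon}\Phi(\theta)$ has last coordinate at least 1.

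Fix $u\in U(\varepsilon)$ and put
$$a=\sqrt\mu,\qquad b=c_ua,\qquad\tau=\frac{4\varepsilon}{a+c_u},\qquad p=(a\tau,\theta_u(\tau)).$$
For small $\varepsilon$ we have $\tau\le5\varepsilon\le\tau_k$ and $p\in B$. The point $p$ does not depend on $\sigma$. By (4.1),
$$\Phi(p)=p_m+4\varepsilon+\sigma_u\,ab\tau.\tag{4.5}$$
Let $h=\operatorname{Nr}(\partial_{4\varepsilon}\Phi(p))$. We consider the two values of $\sigma_u$.

Suppose that $\sigma_u=-1$. By (4.5), the linear minorant $y$ is within $4\varepsilon$ of $\Phi$ at $p$. Thus $e_m\in\partial_{4\varepsilon}\Phi(p)$. It follows that $h=e_m$, and in particular $h_1=0$.

Suppose that $\sigma_u=1$. Since $b\le1$, the function $bw+y$ is a minorant of $\Phi$. By (4.5), it is exactly $4\varepsilon$ below $\Phi$ at $p$. Hence
$$\|h\|^2\le1+b^2.\tag{4.6}$$
At the point $p'=(0,\theta_u(0))$ we have $\Phi(p')=p_m-\tau$. The inequality $\Phi(p')-\Phi(p)\ge h^T(p'-p)-4\varepsilon$ therefore reads
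$$ah_1+h_m\ge1+ab.$$
If $h_1\le b/2$, then $h_m\ge1+ab/2$, and so $h_m^2>1+ab\ge1+b^2$. This contradicts (4.6). Hence $h_1>b/2$.

The first coordinate of $\operatorname{Nr}(\partial_\varepsilon f(p))$ is thus zero when $\sigma_u=-1$, and exceeds $c_u\sqrt\mu/8$ when $\sigma_u=1$. An estimate whose error is less than $\sqrt\mu\,\min_{u\in U(\varepsilon)}c_u/16$ reveals all of $\sigma$. By Lemma 4.1, and since $\eta$ is arbitrary,
$$R_{\rm dir}(m,n,\varepsilon)\ge(1-o(1))\sqrt{r(m-1,n,\varepsilon)}\,/16.$$
Concavity of $1-e^{-\nu}$ and $(m-2)/(m-1)\ge1/2$ give $r(m-1,n,\varepsilon)^2\ge r(m,n,\varepsilon)^2/2$. Finally, $16\cdot2^{1/4}<20$. $\square$

REMARKS. (a) When $\varepsilon\to0$ and $(m-1)\ell/n\to0$, we have $r\sim\sqrt{(m-1)\ell/n}$. By (3.2) and Theorem 4.2, the plain estimator $\partial_\varepsilon f_n$ is then asymptotically minimax, including its constant.

(b) In the last example, $\|\operatorname{Nr}(\partial_{\varepsilon'}f(\theta))\|\ge1/4$ for all $\varepsilon'$ and $\theta$. If $\varepsilon\le1/4$ is the largest precision available to Algorithm 4.1 of Shapiro and Wardi, the algorithm therefore selects it, and the vector being estimated is the algorithm's own. The theorem concerns the accuracy of that vector. It does not bound the algorithm's iteration count.

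## 5. Conclusions and open questions.

For iid samples in dimension $m\ge2$, the uniform law of Shapiro and Wardi extends to every subexponentially vanishing precision and, in general, to no other. For 1-Lipschitz integrands and $\varepsilon\to0$, the worst-case error is that of estimating about $\varepsilon^{-(m-1)/2}$ independent means. For $m\ge3$, recovering the steepest descent direction costs a further square root.

The exact constant in Theorem 4.3 remains open. So does the order of $R_{\rm dir}$ for $m=2$, where our construction has no spare coordinate. Samples from steady-state simulation lie between the iid case and the general ergodic case of Theorem 4.1(c). It would be useful to know which mixing rates preserve the condition $\log(1/\varepsilon_n)=o(n)$.

## References

Areces, F., J. Duchi, M. Sommers (2026). Finding a stationary point of a stochastic convex problem. arXiv:2607.06883.

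Davis, D., D. Drusvyatskiy (2022). Graphical convergence of subgradients in nonconvex optimization and learning. *Math. Oper. Res.* **47** 209–231.

Dembo, A., O. Zeitouni (1998). *Large Deviations Techniques and Applications*, Second Edition, Springer, New York.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** 227–236.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. *Adv. Neural Inform. Processing Systems* **29**.

Hiriart-Urruty, J.-B., C. Lemaréchal (1993). *Convex Analysis and Minimization Algorithms*, I and II, Springer, Berlin.

Juditsky, A., A. Nemirovski (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to an exact constant. *Theory Probab. Appl.* **38** 737–743.

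McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

Ruan, F. (2024). On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289.

Shapiro, A., Y. Wardi (1996). Convergence analysis of stochastic algorithms. *Math. Oper. Res.* **21** 615–628.

Shapiro, A., H. Xu (2007). Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. *J. Math. Anal. Appl.* **325** 1390–1399.

Tian, L., J. O. Royset (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

Tian, L., J. O. Royset (2026). Lipschitzian SLLNs for random functions. arXiv:2607.20411.

van der Vaart, A. W., J. A. Wellner (1996). *Weak Convergence and Empirical Processes*, Springer, New York.
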